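# Shift-Splitting and the Worst-Case Convergence Rate of Inexact Uzawa Methods for Non-Hermitian Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the preconditioner of a real nonsymmetric positive definite $(1,1)$-block $A$ limits the speed of the stationary inexact Uzawa method. Speed is measured by the worst spectral radius over all complex constraint matrices and all Schur complement preconditioners with equivalence constant $\kappa\ge2$. Let $S$ be the skew-symmetric part of $A$, and let $\gamma\ge1$ be its norm relative to the symmetric part. Among real preconditioners with skew-symmetric part $bS$, $b\ge0$, the least asymptotic iteration count is shown to have the order $\sqrt\kappa\,\gamma(1+|2b-1|\gamma)$, with absolute constants. Hence the shift-splitting value $b=1/2$ gains a factor of order $\gamma$ over the exact solver and over every symmetric preconditioner. For an arbitrary skew-symmetric part, the least count is determined within a factor proportional to the dimension.

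**AMS subject classifications:** 65F08, 65F10

**Key words:** Saddle-point problems, inexact Uzawa method, shift-splitting, convergence rate, lower bound.

## 1. Introduction

We are concerned with the iterative solution of

$$\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ has a positive definite symmetric part $H$ and a skew-symmetric part $S$, and $B\in\mathbb C^{n\times m}$ has full column rank, $1\le m<n$. Linearized incompressible flow is the standard source of such systems, with $H$ representing diffusion and $S$ convection; see [4].

The inexact Uzawa method [1, 5, 10] reads

$$\begin{cases}u_{k+1}=u_k+Q_A^{-1}(f-Au_k-Bv_k),\\ v_{k+1}=v_k+\tau Q^{-1}(B^*u_{k+1}-g),\end{cases}\tag{1.2}$$

where $\tau>0$, $Q_A$ is nonsingular and $Q$ is Hermitian positive definite. Write $\|X\|_H=\|H^{-1/2}XH^{-1/2}\|$, where $\|\cdot\|$ is the spectral norm. The difficulty of the problem is described by $\gamma=\|S\|_H$ and by a number $\kappa$ such that

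$$\kappa^{-1}Q\preceq B^*H^{-1}B\preceq Q.\tag{1.3}$$

When $\gamma=0$, Bai, Parlett and Wang [2] showed that a suitable multiple of $A$ is a preconditioner for which $O(\sqrt\kappa)$ steps per digit suffice. For $\gamma>0$, Bramble, Pasciak and Vassilev [6] analyzed symmetric preconditioners, and Shen and Xiang [15] extended this analysis to adaptive steps. The iteration bounds obtained there grow at least like $\kappa\gamma^2$. The recent field-of-values estimates of Chen and Greif [8] for related block preconditioners require a small skew-symmetric part. In the other direction, oracle lower bounds such as those in [14] rest on specially constructed problems and do not compare preconditioners of a given matrix.

Starting from the shift-splitting of Bai, Yin and Su [3], Dou, Yang and Wu [9] proposed the choice

$$Q_A=\tfrac12(\alpha P+A),\tag{1.4}$$

with $P$ Hermitian positive definite. They proved that the resulting UPSS method converges if $\tau\lambda_{\max}(Q^{-1}B^*P^{-1}B)<2\alpha$. They found it faster than the MLHSS [11] and Uzawa–HSS [16] methods, and attributed this to the closeness of (1.4) to $A$. However, (1.4) contains only half of $S$. One may therefore ask whether a preconditioner that keeps more of $S$, or any other preconditioner, would do better.

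In this work we show that, in the worst case, one half is the right amount. Let $Q_A$ be real, and let $\delta$ be the $\|\cdot\|_H$-norm of the skew-symmetric part of $2Q_A-A$. Let $\Lambda$, defined in (2.3), be the asymptotic iteration count in the worst case over all complex $(B,Q)$ satisfying (1.3), where $\kappa\ge2$. We prove the following for every $A$.

1. For each prescribed skew-symmetric part of $Q_A$, an explicit symmetric part and step $\tau$ give $\Lambda\le58\sqrt{\kappa(1+\gamma^2)}\,(1+\delta)$.
2. For all $Q_A$ and $\tau$, the reverse inequality holds with another absolute constant if $\delta$ is replaced by the corresponding mean singular value. This loses at most a factor $n/2$.
3. Suppose $\gamma\ge1$. No replacement is needed if the skew-symmetric part of $Q_A$ is $bS$ with $b\ge0$, or if $Q_A$ keeps at least half of $S$ along one strongly convective direction.

The lower bounds are the main contribution. They assume neither commutativity nor spectral equivalence between $Q_A$ and $A$, and we know of no earlier bounds of this kind. They concern the stationary iteration and the worst constraint matrix, not Krylov acceleration or an individual $B$.

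The proofs use a Cayley transform, which turns (1.2) into a quadratic eigenvalue problem of damped gyroscopic type. The destabilizing effect of nonsymmetric terms on such problems, and its detection by traces, are familiar in mechanics [7, 12].

Section 2 fixes the notation, and Section 3 proves the upper bound. Sections 4 and 5 contain the two lower bounds. Section 6 applies the results to some known methods, and Section 7 concludes.

## 2. The Iteration Method with a General Preconditioner

Every real preconditioner has a unique representation

$$Q_A=\tfrac12(Z+A),\qquad Z=R+K,\quad R^T=R,\quad K^T=-K.\tag{2.1}$$

Thus (1.2) can be stated as follows.

**Method 2.1.** Choose $\tau>0$ and real matrices $R=R^T$, $K=-K^T$ with $R+K+A$ nonsingular. Starting from any $u_0,v_0$, set

$$\begin{cases}u_{k+1}=u_k+2(R+K+A)^{-1}(f-Au_k-Bv_k),\\ v_{k+1}=v_k+\tau Q^{-1}(B^*u_{k+1}-g).\end{cases}$$

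The UPSS method has $K=0$, the exact Uzawa method has $K=S$, and a symmetric $Q_A$ has $K=-S$. Put

$$\Gamma=\|A\|_H=\sqrt{1+\gamma^2},\qquad \delta=\|K\|_H,\qquad t=\tau/2.$$

Then $\delta/2$ is the distance from $Q_A$ to the shift-splitting preconditioners with a symmetric shift. Let $\bar\delta$ be the mean of the $n$ singular values of $H^{-1/2}KH^{-1/2}$. The nonzero ones occur in pairs, so

$$2\delta/n\le\bar\delta\le\delta.\tag{2.2}$$

Fix $m$ and $\kappa\ge2$, and call a complex pair $(B,Q)$ *admissible* if it satisfies (1.3). Let $\rho$ be the supremum of the spectral radius of the iteration matrix over all admissible pairs, and define

$$\Lambda=\frac{1+\rho}{1-\rho}\ \text{ if }\rho<1,\qquad \Lambda=\infty\ \text{ otherwise}.\tag{2.3}$$

For $\rho$ near one, $\Lambda/2$ is approximately $-1/\ln\rho$, the asymptotic number of steps that reduces the error by the factor $e$.

All these quantities are invariant under the change of variables $u\mapsto H^{1/2}u$. **In the proofs and lemmas of Sections 3–5 we therefore take $H=I$.** Write $S=iJ$ and $K=iL$. The matrices $J$ and $L$ are Hermitian, and their spectra are symmetric about zero. For a unit vector $x$, define real numbers $\sigma,r,\ell$ by

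$$x^*Ax=1+i\sigma,\qquad x^*Zx=r+i\ell.$$

Then $|\sigma|\le\gamma$ and $|\ell|\le\delta$, and $\sigma=\ell=0$ if $x$ is real.

Finally, let $D=tBQ^{-1}B^*$. As $(B,Q)$ runs through the admissible pairs, $D$ runs through all Hermitian matrices of rank $m$ whose nonzero eigenvalues lie in $[t/\kappa,t]$.

## 3. Convergence Results

We begin with a description of the spectrum.

**Lemma 3.1.** *A number $\lambda$ is an eigenvalue of the iteration matrix if and only if $\lambda\ne1$ and $w=(1+\lambda)/(1-\lambda)$ satisfies*

$$(w^2-1)Dx=(wA-Z)x\tag{3.1}$$

*for some $x\ne0$. If $\rho<1$, then $|\lambda|\le\rho$ if and only if $w$ lies in the disc*

$$\mathbb D=\{w:\ 1+|w|^2\le(\Lambda+\Lambda^{-1})\operatorname{Re}w\},\tag{3.2}$$

*which has the interval $[\Lambda^{-1},\Lambda]$ as a diameter.*

*Proof.* An eigenvector with components $x,y$ satisfies

$$(\lambda-1)Q_Ax+Ax+By=0,\qquad(\lambda-1)y=\tau\lambda Q^{-1}B^*x.$$

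We have $\lambda\ne1$ because (1.1) is nonsingular, and $x\ne0$ because $B$ has full column rank. Eliminating $y$ gives $[(\lambda-1)^2Q_A+(\lambda-1)A+2\lambda D]x=0$. The substitution $\lambda=(w-1)/(w+1)$ turns this into (3.1), and the steps are reversible. Squaring $|w-1|\le\rho|w+1|$ gives (3.2). $\square$

**Theorem 3.1.** *Let $M=\sqrt\kappa\,\Gamma(1+\delta)$ and $\chi\ge1$. If*

$$7MH\preceq R\preceq7\chi MH,\qquad \tau=\frac{2\sqrt\kappa\,\Gamma}{1+\delta},$$

*then $Q_A$ is nonsingular and $\Lambda\le58\chi M$.*

*Proof.* The symmetric part of $Q_A$ is positive definite, so $Q_A$ is nonsingular. Note that $t(1+\delta)^2=\kappa\Gamma^2/t=M$ and $\|Z\|\le8\chi M$. Let (3.1) hold with $\|x\|=1$, and put $d=x^*Dx\in[0,t]$. Then

$$d(w^2-1)=w(1+i\sigma)-(r+i\ell).\tag{3.3}$$

If $|w|<2(1+\delta)$, this would give $7M\le r<2\Gamma(1+\delta)+5t(1+\delta)^2\le7M$. Hence $|w|\ge2(1+\delta)$. In particular $|w^2-1|\ge\frac34|w|^2$, and (3.1) yields

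$$\tfrac34|w|^2\|Dx\|\le\Gamma|w|+8\chi M.$$

If $\Gamma|w|\le4\chi M$, we obtain $d|w|^2\le\|Dx\||w|^2\le16\chi M$. Otherwise $\|Dx\|\le4\Gamma/|w|$, and $D\preceq(\kappa/t)D^2$ gives $d|w|^2\le16\kappa\Gamma^2/t=16M$.

Now multiply (3.3) by $\bar w$ and take real parts:

$$\big(d(|w|^2-1)+r\big)\operatorname{Re}w=|w|^2-\ell\operatorname{Im}w\ge\tfrac12|w|^2.$$

The coefficient on the left lies in $(0,23\chi M]$. Therefore $1+|w|^2\le\frac54|w|^2\le58\chi M\operatorname{Re}w$. This holds for every eigenvalue and every admissible pair, so $\rho<1$ and $\Lambda+\Lambda^{-1}\le58\chi M$. $\square$

## 4. A Lower Bound for All Preconditioners

In the lemmas of Sections 4 and 5 we assume $\Lambda<\infty$. The following function removes the constraint matrix from the problem:

$$\Phi_d(w,x)=\|(wA-Z)x\|^2-d(\bar w^2-1)\,x^*(wA-Z)x.$$

**Lemma 4.1.** *If $w\notin\mathbb D$, $x\ne0$ and $d\in[t/\kappa,t]$, then $\Phi_d(w,x)\ne0$. Moreover, for every Hermitian $n\times n$ matrix $D$ with spectrum in $[t/\kappa,t]$, all eigenvalues $w$ of (3.1) lie in $\mathbb D$.*

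*Proof.* We have $1\in\mathbb D$ and $\Phi_d(-1,x)=4\|Q_Ax\|^2>0$, so assume $w^2\ne1$. Put $p=(wA-Z)x/(d(w^2-1))$. If $\Phi_d(w,x)=0$, then $p$ is orthogonal to $x-p$. Since $1\le m<n$, some $m$-dimensional subspace contains $p$ and is orthogonal to $x-p$. Its orthogonal projector $\Pi$ satisfies $\Pi x=p$. Thus (3.1) holds for $D=d\Pi$, which comes from an admissible pair, and Lemma 3.1 gives $w\in\mathbb D$.

For the second assertion, (3.1) implies $\Phi_d(w,x)=0$ with $d=\|Dx\|^2/x^*Dx\in[t/\kappa,t]$. $\square$

**Lemma 4.2.** *We have $\|R\|\le170\Lambda$, $\ \kappa\Gamma^2\le240\Lambda t$ and $t\le\Lambda/2$.*

*Proof.* For a real unit vector $x$ and real $w$,

$$\Phi_d(w,x)=\|(wA-Z)x\|^2-d(w^2-1)(w-r)$$

is a real cubic in $w$ with leading coefficient $-d$. By Lemma 4.1, it is negative for $w>\Lambda$ and positive for $w\le0$. The first fact gives $r\le\Lambda$ and, with $d=t/\kappa$,

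$$\|Ax-w^{-1}Zx\|^2\le(t/\kappa)(w-r),\qquad w\ge\Lambda.\tag{4.1}$$

The second fact gives, with $d=t$,

$$\|(WA+Z)x\|^2>t(W^2-1)(-W-r),\qquad W\ge0.\tag{4.2}$$

Take $W=41\Lambda$ and $s=\sqrt{(t/\kappa)(W-r)}$. By (4.1) and the identity

$$Ax+W^{-1}Zx=\tfrac{21}{20}(Ax-W^{-1}Zx)-\tfrac1{20}(Ax-\Lambda^{-1}Zx),$$

we have $\|Ax+W^{-1}Zx\|\le1.1s$, and hence $\|Ax\|\le1.05s$. If $-r\ge W$, then (4.2) and $\kappa\ge2$ give $0.605(W-r)>0.999(-W-r)$, so $-r<4.1W<170\Lambda$. Thus $|r|\le170\Lambda$ in all cases, and

$$\|Ax\|^2\le1.05^2\cdot211\,\Lambda t/\kappa\le240\Lambda t/\kappa.$$

Since $A$ and $R$ are real, the first two assertions follow.

For $D=tI$, the $2n$ eigenvalues of (3.1) have the sum $\operatorname{tr}A/t=n/t$. By Lemma 4.1, each has real part at least $1/\Lambda$. Hence $t\le\Lambda/2$. $\square$

Set $\omega=\sqrt{\Lambda/t}$. Lemma 4.2 gives

$$\omega\ge1,\qquad\|R\|\le170t\omega^2,\qquad\Gamma\le11t\omega,\qquad\Lambda\ge\tfrac1{16}\sqrt\kappa\,\Gamma\omega.\tag{4.3}$$

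It remains to bound $\omega$ from below in terms of $K$. We first need a rough estimate.

**Lemma 4.3.** *We have $\delta\le1568\,t\omega^2$.*

*Proof.* Let $x$ be a unit vector with $Lx=\delta x$, and let $w_1,w_2$ be the roots of

$$\tfrac t2(w^2-1)=w(1+i\sigma)-(r+i\delta).$$

For either root, $(wA-Z)x=\frac t2(w^2-1)x+p$, where $p\perp x$ and $\|p\|\le\Gamma|w|+\|R\|$. Consequently,

$$\Phi_d(w,x)=|w^2-1|^2\big(\tfrac14t^2-\tfrac12dt\big)+\|p\|^2.$$

If $|w|\ge34\omega$, then (4.3) gives $\|p\|\le\frac t2|w^2-1|$. In that case $\Phi_d$ vanishes for some $d\in[t/2,t]$, and so $w\in\mathbb D$.

Suppose $|w_1|>56\omega$. Since $|w_1+w_2|\le2\Gamma/t\le22\omega$, both roots then lie in $\mathbb D$. Their real parts are positive and have the sum $2/t$. Hence (3.2) gives $|w_1|^2\le4\Lambda/t=4\omega^2$, a contradiction. Therefore $|w_1|,|w_2|\le56\omega$, and $\delta=\frac t2\operatorname{Im}(w_1w_2)\le1568\,t\omega^2$. $\square$

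These lemmas lead to the general lower bound.

**Theorem 4.1.** *Let $A$ be real and positive definite, $1\le m<n$ and $\kappa\ge2$. For every real nonsingular $Q_A$ and every $\tau>0$,*

$$\Lambda\ge\frac1{4352}\sqrt\kappa\,\Gamma(1+\bar\delta).$$

*Proof.* We may assume $\Lambda<\infty$. Let $\Pi_+$ be the spectral projector of $L$ for its positive eigenvalues. Its rank is at most $n/2$. Put $E=(I+\Pi_+)/t$, so that

$$\operatorname{tr}E\le\frac{3n}{2t},\qquad\operatorname{tr}E^2\le\frac{5n}{2t^2},\qquad\operatorname{tr}(EL)=\frac{n\bar\delta}{2t}.$$

Let $w_1,\dots,w_{2n}$ be the eigenvalues of (3.1) with $D=E^{-1}$. By Lemma 4.1, their real parts are positive. They satisfy $\frac t2|w_j^2-1|\le\Gamma|w_j|+\|Z\|$. With (4.3) and Lemma 4.3, this gives $|w_j|^2\le22\omega|w_j|+3477\omega^2$, so $|w_j|\le72\omega$.

The $w_j$ are the eigenvalues of $\begin{pmatrix}EA&I-EZ\\I&0\end{pmatrix}$. Hence

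$$\sum_jw_j=\operatorname{tr}(EA),\qquad\sum_jw_j^2=\operatorname{tr}(EAEA)+2n-2\operatorname{tr}(EZ).$$

The real part of the first identity and the imaginary part of the second read

$$\sum_j\operatorname{Re}w_j=\operatorname{tr}E,\qquad\sum_j\operatorname{Re}w_j\operatorname{Im}w_j=\operatorname{tr}(E^2J)-\operatorname{tr}(EL).$$

It follows that $\operatorname{tr}(EL)\le\gamma\operatorname{tr}E^2+72\omega\operatorname{tr}E$, and so $\bar\delta\le5\gamma/t+216\omega\le271\omega$. Thus $1+\bar\delta\le272\omega$, and (4.3) completes the proof. $\square$

Let $\Lambda_{\rm opt}(K)$ be the infimum of $\Lambda$ over $R$ and $\tau$. Theorems 3.1 and 4.1, together with (2.2), give the next result.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, every real skew-symmetric $K$ satisfies*

$$\frac{\sqrt\kappa\,\Gamma(1+\delta)}{2176\,n}\le\Lambda_{\rm opt}(K)\le58\sqrt\kappa\,\Gamma(1+\delta).$$

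In a fixed dimension, the best order $\sqrt\kappa\,\Gamma$ is therefore attainable exactly when the distance to the shift-splitting preconditioners stays bounded.

## 5. Matching Bounds Independent of the Dimension

On fine grids $\bar\delta$ can be much smaller than $\delta$. We now replace $\bar\delta$ by $\delta$ for two classes of preconditioners. Three more lemmas are needed.

**Lemma 5.1.** *Every unit vector $x\in\mathbb C^n$ satisfies*

$$t(1+\ell^2)(r+\ell\sigma)<\|(i\ell A-Z)x\|^2.\tag{5.1}$$

*Proof.* Since $x^*(i\ell A-Z)x=-(r+\ell\sigma)$, the right side minus the left side equals $\Phi_t(i\ell,x)$. This is a real continuous function on the connected unit sphere of $\mathbb C^n$. It has no zero by Lemma 4.1, and it is positive at real vectors by (4.2) with $W=0$. $\square$

By Lemma 4.1, $wA-Z$ is nonsingular for $\operatorname{Re}w\le0$. For such $w$ and a unit vector $y$, define

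$$F_y(w)=1-t(w^2-1)\,y^*(wA-Z)^{-1}y.$$

**Lemma 5.2.** *Let $\varphi=F_y$ or $\varphi=F_{y_1}/F_{y_2}$, where $y,y_1,y_2$ are unit vectors. For $\operatorname{Re}w<0$, and with the principal value of the argument,*

$$|\operatorname{Re}w|\,|\varphi'(w)/\varphi(w)|\le|\arg(-\varphi(w))|,\tag{5.2}$$

$$|F_y(w)-1|\le|w^2-1|(1+|w|^2)/(\operatorname{Re}w)^2.\tag{5.3}$$

*Proof.* We first show that $\varphi$ omits $(-\infty,0]$. With $x=(wA-Z)^{-1}y$, we have $\overline{F_y(w)}=\Phi_t(w,x)\ne0$. For fixed $w$, the values $F_y(w)$ form the numerical range of a matrix, which is convex. As it does not contain zero, no quotient $F_{y_1}/F_{y_2}$ lies in $(-\infty,0]$.

Suppose $F_y(w_0)<0$ with $\operatorname{Re}w_0<0$. Then, for $d=t/(1-F_y(w_0))\in(0,t)$, the point $w_0$ is a root of

$$\det\big(wA-Z-d(w^2-1)yy^*\big).$$

This polynomial has degree $n+1$ for every $d>0$, because $y^*A^{-1}y\ne0$. For $d=t$ it has no root with $\operatorname{Re}w\le0$. By continuity, it has a purely imaginary root $iV$ for some $d\in(0,t)$. A corresponding unit null vector $x$ satisfies $(iVA-Z)x=-d(1+V^2)(y^*x)y$. Multiplying by $x^*$ gives $V=\ell$ and $r+\ell\sigma=d(1+\ell^2)|y^*x|^2$. Hence $\|(i\ell A-Z)x\|^2=d(1+\ell^2)(r+\ell\sigma)$, which contradicts (5.1).

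The functions $\pi\pm\arg\varphi$ are therefore positive and harmonic in the left half-plane. Harnack's estimate $|\nabla h|\le h/|\operatorname{Re}w|$ for such functions $h$ gives (5.2).

Finally, write $F_y=(1+s)^2/(1-s)^2$, where $s$ is analytic, $|s|<1$ and $s(-1)=0$. Schwarz's lemma gives $|s|\le|w+1|/|w-1|$. Thus

$$|F_y-1|=\frac{4|s|}{|1-s|^2}\le\frac{4|w^2-1|}{(|w-1|-|w+1|)^2}=\frac{|w^2-1|(|w-1|+|w+1|)^2}{4(\operatorname{Re}w)^2},$$

which implies (5.3). $\square$

The next lemma shows that a preconditioner which keeps less than half of $S$ needs a large symmetric part to allow a large step.

**Lemma 5.3.** *There is an absolute constant $C_0$ with the following property. If $K=-\beta S$, $0<\beta\le1$ and $t\beta\ge C_0$, then $\beta\gamma^2\le C_0(\|R\|+1)$.*

*Proof.* Put $N=R+\beta I$, so that $wA-Z=(w+\beta)A-N$. This matrix is nonsingular for $\operatorname{Re}w\le0$. Hence $N$ is nonsingular and the eigenvalues of $X=N^{-1}A$ have positive real parts. Since $NX+X^TN=2I$, Lyapunov's theorem gives $N\succ0$.

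For $\theta>0$, define the Hermitian matrix

$$U(\theta)=\theta J+\theta^2N/\beta.$$

By Rellich's theorem, its eigenvalues $\mu$ and unit eigenvectors $y$ can be chosen analytic in $\theta$. They satisfy

$$\theta\mu'=\mu+\nu,\qquad\nu=\theta^2y^*Ny/\beta>0.$$

Fix $\mu_0=10\cdot7^7$ and $\mu_*=10\cdot7^{14}$, and let $\varepsilon=1/(t\beta)$. All $O$-constants below are absolute, and $C_0$ is taken so large that $\varepsilon$ is as small as needed.

*Step 1.* We prove two facts.

(i) If an eigenvalue $\mu$ lies in $[10,\mu_*]$, then $\mu\le\theta\mu'\le7\mu$.

(ii) If $U(\theta)$ has eigenvalues $\mu_1\in[-\mu_*,-10]$ and $\mu_2\in[10,\mu_*]$, then $\theta\mu_1'\le\mu_1/2$.

At $w=-\beta+i\beta/\theta$ we have $wA-Z=-\beta\theta^{-2}(U(\theta)-i\theta I)$. Put

$$\psi=\theta^2(1-w^2)/\beta^2=1+\theta^2(\beta^{-2}-1)+2i\theta,\qquad\phi=1-2(1+i\theta)/\psi.$$

Then $\operatorname{Re}\psi\ge1$, $|\arg\psi|\le2\theta$ and $|\phi|\le3$. An eigenvector $y$ of $U(\theta)$ is both a left and a right eigenvector of $wA-Z$, and $\theta y^*Jy=\mu-\nu$. Differentiating in $w$ with $y$ fixed, we obtain at this point

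$$F_y-1=-\frac{t\beta\psi}{\mu-i\theta},\qquad\frac{F_y'}{F_y-1}=\frac{i\theta}\beta\Big(\phi-\frac\nu{\mu-i\theta}\Big).\tag{5.4}$$

If $\theta\ge1$, then $|w|^2\le2$, and (5.3) gives $|\mu-i\theta|\ge t\beta\theta^2/3$. Hence $|\mu|>\mu_*$, and there is nothing to prove.

Let $\theta<1$ and $|\mu|\le\mu_*$. Then $F_y=(F_y-1)(1-\xi)$, where $\xi=\varepsilon(\mu-i\theta)/\psi$ satisfies $\xi=O(\varepsilon)$ and $\operatorname{Im}\xi=O(\varepsilon\theta)$.

In case (i), (5.4) gives $|\arg(-F_y)|\le(2.1+O(\varepsilon))\theta$. By (5.2),

$$|\phi-\nu/(\mu-i\theta)|\le2.1+O(\varepsilon).$$

Hence $\nu\le6\mu$, which proves (i).

In case (ii), the quotient $\varphi=F_{y_1}/F_{y_2}$ satisfies

$$-\varphi=\frac{(\mu_2-i\theta)(1-\xi_1)}{(|\mu_1|+i\theta)(1-\xi_2)},\qquad|\arg(-\varphi)|\le(0.2+O(\varepsilon))\theta.$$

The terms containing $\phi$ cancel up to $O(\varepsilon)$ in $(\beta/\theta)\varphi'/\varphi$. Thus (5.2) gives

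$$\left|\frac{\nu_1}{(|\mu_1|+i\theta)(1-\xi_1)}+\frac{\nu_2}{(\mu_2-i\theta)(1-\xi_2)}\right|\le0.2+O(\varepsilon).$$

The second fraction has positive real part, and the first has real part at least $0.9\nu_1/|\mu_1|$. Hence $\nu_1\le|\mu_1|/2$, which proves (ii).

*Step 2.* Let $h(\theta)=-\lambda_{\min}(U(\theta))$. This function is continuous and piecewise analytic, and it tends to $-\infty$ as $\theta\to\infty$. We show that $h<\mu_0$ everywhere.

Call $\vartheta>0$ a *crossing* if $\mu_0$ is an eigenvalue of $U(\vartheta)$. By (i), the corresponding eigenvalue branch stays in $[10,\mu_*]$ on $[\vartheta/7,7\vartheta]$. By (ii), both one-sided derivatives of $h$ therefore satisfy

$$\theta h'\ge h/2\quad\text{whenever }\theta\in[\vartheta/7,7\vartheta]\text{ and }10\le h(\theta)\le\mu_*.\tag{5.5}$$

Suppose $h\ge\mu_0$ somewhere, and let $\theta_1$ be the largest point with $h(\theta_1)=\mu_0$. Then $h<\mu_0$ beyond $\theta_1$. By (5.5), $\theta_1$ lies in none of the intervals $[\vartheta/7,7\vartheta]$. There is a crossing beyond $\theta_1$, because $h\to-\infty$. Let $\vartheta$ be the first one, and put $\theta_2=\vartheta/7>\theta_1$.

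Consider the Hermitian matrix

$$\mathcal B=\begin{pmatrix}J/\mu_0&(N/(\beta\mu_0))^{1/2}\\(N/(\beta\mu_0))^{1/2}&0\end{pmatrix}.$$

Taking a Schur complement shows that the crossings are the reciprocals of the positive eigenvalues of $\mathcal B$. It also shows that $G(\theta)=\mu_0(\mu_0I-U(\theta))^{-1}$ is the $(1,1)$-block of $(I-\theta\mathcal B)^{-1}$. Every eigenvalue $s$ of $\mathcal B$ satisfies $s\le0$, or $0<s\theta_2\le1/7$, or $s\theta_1>7$. In each case,

$$(1-s\theta_2)^{-1}\le(1-s\theta_1)^{-1}+\tfrac16.$$

Hence $G(\theta_2)\preceq G(\theta_1)+\frac16I$.

There is no crossing in $[\theta_1,\theta_2]$, so $G$ has constant inertia there. Its smallest positive eigenvalue is $\mu_0/(\mu_0+h)$. Weyl's monotonicity theorem now gives $\mu_0/(\mu_0+h(\theta_2))\le\frac12+\frac16$, that is, $h(\theta_2)\ge\mu_0/2$. Integrating (5.5) over $[\theta_2,\vartheta]$ yields $h(\vartheta)\ge\sqrt7\mu_0/2>\mu_0$, a contradiction.

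*Step 3.* Testing $U(\theta)\succ-\mu_0I$ with an eigenvector of $J$ for $-\gamma$ gives $\theta\gamma-\theta^2\|N\|/\beta<\mu_0$ for all $\theta>0$. Maximizing over $\theta$, we obtain $\beta\gamma^2\le4\mu_0\|N\|\le4\mu_0(\|R\|+1)$. $\square$

We can now prove the lower bound that matches Theorem 3.1.

**Theorem 5.1.** *Let $A$ be real and positive definite with $\gamma\ge1$, and let $1\le m<n$ and $\kappa\ge2$. Let $Q_A$ be real and nonsingular, and assume one of the following conditions:*

*(a) some nonzero $x\in\mathbb C^n$ satisfies $\operatorname{Im}(x^*Q_Ax)\ge\frac12\operatorname{Im}(x^*Ax)\ge\frac\gamma4x^*Hx$;*

*(b) the skew-symmetric part of $Q_A$ is $bS$ with $b\ge0$.*

*Then, for every $\tau>0$,*

$$\Lambda\ge c\sqrt\kappa\,\Gamma(1+\delta),$$

*where $c>0$ is an absolute constant.*

*Proof.* If (b) holds with $b\ge1/2$, then (a) holds at an eigenvector of $J$ for $\gamma$. In case (b) we may thus assume $K=-\beta S$ with $\beta=1-2b\in(0,1]$. We may also assume $\Lambda<\infty$ and $\delta>0$.

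By (4.3), it suffices to bound $\eta=\omega/\delta$ below by an absolute constant. We suppose that $\eta$ is sufficiently small and derive a contradiction.

Put $Y=\|R\|+\gamma\delta$. From (4.3) and $\gamma\ge1$,

$$\delta\ge1/\eta,\qquad Y\le181\eta\,t\delta^2,\qquad\|wA-Z\|\le3Y\quad\text{for }|w|\le\delta.$$

Hence (5.1) implies, for every unit vector,

$$(\ell/\delta)^2\,(r+\ell\sigma)/Y\le1629\,\eta.\tag{5.6}$$

Next apply (4.2) with $W=\eta^{1/3}\delta\in[2,\delta]$. For real unit vectors it gives $-r<W+12Y^2/(tW^2)$. Therefore

$$\lambda_{\min}(R)\ge-2200\,\eta^{1/3}Y.\tag{5.7}$$

Let $c_1=\min\{10^{-3},1/(2C_0)\}$, and let $x_1$ be a unit vector with $Lx_1=\delta x_1$. Whenever a vector $x_0$ is selected below, we choose the sign of $x_1$ so that $\operatorname{Re}(x_0^*Lx_1)\ge0$.

*Case 1: $\|R\|\ge c_1\gamma\delta$.* Here $Y\le2\|R\|/c_1$. For small $\eta$, (5.7) shows that $\|R\|$ is an eigenvalue of $R$. Let $x_0$ be a real unit eigenvector for it, so that $x_0^*Lx_0=0$. Put $s=c_1/100$. The normalization of $x_0+sx_1$ satisfies

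$$s^2\delta/2\le\ell\le6s\delta,\qquad r\ge\|R\|/2.$$

Thus $r+\ell\sigma\ge\|R\|/4\ge c_1Y/8$, which contradicts (5.6) for small $\eta$.

*Case 2: $\|R\|<c_1\gamma\delta$ and (a) holds.* There is a unit vector $x_0$ with $x_0^*Lx_0\ge0$ and $x_0^*Jx_0\ge\gamma/2$. The normalization of $x_0+x_1/10$ satisfies $\ell\ge\delta/121$ and $\sigma\ge29\gamma/121$. Hence $r+\ell\sigma\ge Y/2000$, again contradicting (5.6).

*Case 3: $\|R\|<c_1\gamma\delta$ and $K=-\beta S$.* By (4.3), $t\beta=t\delta/\gamma\ge1/(11\eta)\ge C_0$. Lemma 5.3 gives

$$\gamma\delta=\beta\gamma^2\le C_0(\|R\|+1)\le\gamma\delta/2+C_0.$$

Thus $1/\eta\le\delta\le2C_0$, which is false for small $\eta$. $\square$

**Corollary 5.1.** *Let $A$, $m$ and $\kappa$ be as in Theorem 5.1, and let $b\ge0$. Up to absolute constant factors, the infimum of $\Lambda$ over $\tau$ and over all real preconditioners with skew-symmetric part $bS$ equals*

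$$\sqrt\kappa\,\gamma\,(1+|2b-1|\gamma).$$

*Proof.* Here $K=(2b-1)S$ and $\gamma\le\Gamma\le\sqrt2\gamma$. Apply Theorems 3.1 and 5.1. $\square$

For $b=0$, the quadratic dependence on $\gamma$ in the analysis of symmetric preconditioners [6] is thus unavoidable for every such $A$. Accurate preconditioners meet the same barrier.

**Corollary 5.2.** *Let $A$, $m$ and $\kappa$ be as in Theorem 5.1. If a real nonsingular $Q_A$ satisfies $\|Q_A-A\|_H\le\gamma/4$, then $\Lambda\ge\frac c2\sqrt\kappa\,\gamma^2$ for every $\tau>0$.*

*Proof.* We have $\|L-J\|\le\gamma/2$. A unit eigenvector of $J$ for $\gamma$ therefore has $\ell\ge\gamma/2$. Hence (a) holds and $\delta\ge\gamma/2$. $\square$

**Remark 5.1.** Suppose $A=\operatorname{diag}(A_0,A_0)$ and $Q_A=\operatorname{diag}(Q_0,Q_0)$, as is common for two-dimensional flow. Separating real and imaginary parts turns a complex admissible pair for $A_0$ into a real admissible pair for $A$, with the same spectral radius. The lower bounds for $(A_0,Q_0)$ then hold for $(A,Q_A)$ with real $B$ and $Q$ only, provided $m$ is even and $2\le m\le n-2$.

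## 6. An Example

The convection–diffusion test matrix of [9] has the form $A=H+qS_0$, where $q$ is the convection coefficient and $H$ and $S_0\ne0$ depend only on the grid. Fix the grid and $\kappa\ge2$, and let $q\to\infty$. Table 1 lists the consequences of our theorems for the worst case over admissible pairs. No numerical experiment is involved. In the table, $P$ is a fixed real symmetric positive definite matrix and $S_L$ is the strictly lower triangular part of $S$.

Table 1: Order of $\Lambda$ with the best parameters.

| Method | $Q_A$ | $K$ | $\Lambda$ |
|---|---|---|---|
| Exact Uzawa | $A$ | $S$ | $\Omega(q^2)$ |
| MLHSS [11] | $\alpha I+H$ | $-S$ | $\Theta(q^2)$ |
| UPSS [9] | $\frac12(\alpha P+A)$ | $0$ | $\Theta(q)$ |
| Uzawa–HSS [16] | $\frac1{2\alpha}(\alpha I+H)(\alpha I+S)$ | $\frac1{2\alpha}(HS+SH)$ | $\Theta(q)$ |
| Triangular | $\frac\alpha2I+S_L$ | $0$ | $\Theta(q)$ |

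The lower bounds follow from Theorem 4.1. The upper bounds follow from Theorem 3.1 with bounded $\chi$. For MLHSS, take $\alpha$ to be a large multiple of $q^2$. In the last three rows, take it to be a large multiple of $q$; the matrices $Z$ are then $\alpha P$, $\alpha I+HS/\alpha$ and $\alpha I+S_L+S_L^T-H$, respectively.

Triangular preconditioners built from the skew-symmetric part are due to Krukier [13]. The last row shows that, on a fixed grid, one forward substitution per step attains the best order in $q$, whereas an exact solve with $A$ does not.

## 7. Conclusion

For real $A$ and $Q_A$, the best worst-case rate of the stationary inexact Uzawa method is governed by the distance from the skew-symmetric part of $Q_A$ to $S/2$. For $\gamma\ge1$ and $\kappa\ge2$, shift-splitting attains the order $\sqrt\kappa\,\gamma$, and no real preconditioner improves on this order. Symmetric preconditioners and accurate preconditioners both need at least the order $\sqrt\kappa\,\gamma^2$.

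The constants have not been optimized, and the one in Theorem 5.1 is very small. We have also not proved that $\bar\delta$ can be replaced by $\delta$ for every real preconditioner. Outside the two classes of Theorem 5.1, the upper and lower bounds may differ by a factor proportional to $n$.

## References

[1] K. J. ARROW, L. HURWICZ, AND H. UZAWA, *Studies in Linear and Nonlinear Programming*, Stanford University Press, Stanford, 1958.

[2] Z.-Z. BAI, B. N. PARLETT, AND Z.-Q. WANG, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math., 102 (2005), pp. 1–38.

[3] Z.-Z. BAI, J.-F. YIN, AND Y.-F. SU, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., 24 (2006), pp. 539–552.

[4] M. BENZI, G. H. GOLUB, AND J. LIESEN, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[5] J. H. BRAMBLE, J. E. PASCIAK, AND A. T. VASSILEV, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

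[6] J. H. BRAMBLE, J. E. PASCIAK, AND A. T. VASSILEV, *Uzawa type algorithms for nonsymmetric saddle point problems*, Math. Comp., 69 (2000), pp. 667–689.

[7] R. M. BULATOVIC, *A sufficient condition for instability of equilibrium of non-conservative undamped systems*, Phys. Lett. A, 375 (2011), pp. 3826–3828.

[8] H. CHEN AND C. GREIF, *GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin*, arXiv:2505.07156, 2025.

[9] Y. DOU, A.-L. YANG, AND Y.-J. WU, *A new Uzawa-type iteration method for non-Hermitian saddle-point problems*, East Asian J. Appl. Math., 7 (2017), pp. 211–226.

[10] H. C. ELMAN AND G. H. GOLUB, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal., 31 (1994), pp. 1645–1661.

[11] M.-Q. JIANG AND Y. CAO, *On local Hermitian and skew-Hermitian splitting iteration methods for generalized saddle point problems*, J. Comput. Appl. Math., 231 (2009), pp. 973–982.

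[12] O. N. KIRILLOV, *Nonconservative Stability Problems of Modern Physics*, De Gruyter, Berlin, 2013.

[13] L. A. KRUKIER, *Convergence acceleration of triangular iterative methods based on the skew-symmetric part of the matrix*, Appl. Numer. Math., 30 (1999), pp. 281–290.

[14] A. SALIM, L. CONDAT, D. KOVALEV, AND P. RICHTÁRIK, *An optimal algorithm for strongly convex minimization under affine constraints*, in Proceedings of AISTATS 2022; arXiv:2102.11079.

[15] H. SHEN AND H. XIANG, *Adaptive Uzawa algorithm for nonsymmetric generalized saddle point problem*, arXiv:1408.5550, 2014.

[16] A.-L. YANG AND Y.-J. WU, *The Uzawa–HSS method for saddle-point problems*, Appl. Math. Lett., 38 (2014), pp. 38–42.
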